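# The Number of Kernel Evaluations Needed to Detect Anomalous Data Streams, With and Without Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The computational cost of nonparametric anomaly detection is investigated. Among $n$ sequences, $s$ are drawn from an unknown distribution $q$ and the rest from an unknown distribution $p$. The maximum mean discrepancy between $p$ and $q$ is at least $\delta$, and a test sees the data only through kernel evaluations. Up to logarithmic factors, the number of evaluations necessary and sufficient to identify the anomalous sequences is shown to be
$$\Big(\frac ns+n^{2/3}\Big)\delta^{-8/3}+n\delta^{-2}$$
if the evaluations are chosen adaptively, and
$$\min\Big\{n\delta^{-8/3},\ \Big(\frac{n^2}{s}\Big)^{2/3}\delta^{-8/3}+\frac{n^2}{s}\,\delta^{-2}\Big\}$$
if they are chosen in advance, as in the tests of Zou, Liang, Poor and Shi. The largest gain from adaptivity is therefore $\min\{n^{1/3},\delta^{-2/3}\}$. Both lower bounds hold for the Gaussian kernel and for arbitrarily long sequences.

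**Key words:** Adaptivity, anomalous hypothesis testing, kernel query complexity, maximum mean discrepancy (MMD).

## 1 Introduction

We study the model of Zou, Liang, Poor and Shi [1]. There are $n$ sequences with $m$ independent samples each. Typical sequences follow $p$, and $s$ anomalous sequences follow $q$. The anomalous ones must be identified without knowledge of either distribution.

The MMD-based test of [1] succeeds when $m$ is of order $\delta^{-4}\log n$, where $\delta=\mathrm{MMD}[p,q]$. Low complexity is one of its stated aims, but it evaluates the kernel on all pairs of the $nm$ samples. Remark 1 of [1] lowers this cost by comparing each sequence with only some of the others. We determine how far such reductions can go.

Write $F_{\rm ad}$ and $F_{\rm na}$ for the first and second expressions in the abstract. The letters $c,C$ denote positive absolute constants, and $\widetilde\Theta$ hides powers of $\log(n/\delta)$.

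### 1.1 Main Contributions

(1) We construct an adaptive test and a nonadaptive test whose costs are $F_{\rm ad}$ and $F_{\rm na}$ up to logarithmic factors. Both share work among the sequences, and both need only $m=O(\delta^{-2}\log(1/\delta)\log n)$.

(2) We prove a matching lower bound for all adaptive tests. Its three terms are the costs of finding one anomalous sequence, learning a representation shared by all sequences, and examining each sequence. The first two exchange dominance at $s=n^{1/3}$.

(3) We prove a matching lower bound for all nonadaptive tests. For $s\le\sqrt n$, they gain at most logarithmic factors over solving $n$ separate two-sample problems. Adaptive tests can gain a polynomial factor.

The lower bounds concern tests that use only kernel values. They do not cover methods that read the coordinates of the samples, and the hard distributions have dimension polynomial in $n/\delta$.

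### 1.2 Related Work

Universal outlier testing on finite alphabets was studied in [2], and tests whose cost is linear in $n$ were given in [3]. Zhu and Zhou [4] give low-complexity tests for continuous data, built from complete MMD statistics. One such statistic per sequence already costs order $nm^2$, which is at least of order $n\delta^{-4}$ in the worst case.

For two samples, subsampled versions of the MMD statistic [5] need quadratic time to retain full power [6]. Faster tests are given in [6, 7, 8]. These works do not consider sharing evaluations among many sequences, which is our subject.

Lower bounds on kernel evaluations are known for supervised learning and clustering [9, 10]. Wishart matrices have been analyzed under adaptive matrix-vector queries [11] and on fixed sets of entries [12]. We need adaptive entry queries, after which the conditional law has no comparably simple form.

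Our statistic combines Nyström projection [13], multilevel Monte Carlo [14] and the sample splitting of [15]. Cancelling first-order terms by two opposite shifts, as in Appendix B, is a device from Pfister's proof of the Mermin–Wagner theorem [16]. Other borrowed tools are credited where they are used.

### 1.3 Organization of the Paper

Section 2 defines the problem. Section 3 gives the tests, Section 4 gives the lower bounds, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Problem Statement

Throughout, $n\ge3$, $1\le s<n/2$ and $0<\delta\le1/4$. The sequences $Y_1,\dots,Y_n$ are independent. Sequence $Y_j$ consists of $m$ i.i.d. samples from $q$ if $j\in\mathcal I$ and from $p$ otherwise, where $|\mathcal I|=s$.

The kernel $k$ is measurable, satisfies $0\le k\le1$, and has a separable reproducing kernel Hilbert space $\mathcal H$. Put $\phi(y)=k(\cdot,y)$, so that $\mathrm{MMD}[p,q]=\|\mathbb E_p\phi-\mathbb E_q\phi\|$.

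**Definition 1.** A *kernel test* is a randomized algorithm that knows $n,s,\delta,m$. It accesses the data only by naming two sample positions and receiving the kernel value of those samples. It is *nonadaptive* if it names all pairs before receiving any value. Its *cost* is the largest number of values it requests.

**Definition 2.** A test is *valid* if $P_e=\mathbb P(\hat{\mathcal I}\ne\mathcal I)\le1/3$ for every $k$, every $\mathcal I$, and all $p,q$ with $\mathrm{MMD}[p,q]\ge\delta$. We write $Q_{\rm ad}$ for the least cost of a valid test, over all $m$. We write $Q_{\rm na}$ for the same quantity for nonadaptive tests.

## 3 Test and Performance Guarantee

Let $\mu_j$ be the mean embedding of the distribution of $Y_j$. Put $\Delta=\mathrm{MMD}[p,q]$ and $\Delta_j=\|\mu_j-\mu_1\|\in\{0,\Delta\}$. It suffices to find $\{j:\Delta_j>0\}$, since $\mathcal I$ is the smaller of this set and its complement.

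### 3.1 A Statistic with Shared Evaluations

A *run* estimates $\langle\mu_j-\mu_1,\mu_i-\mu_1\rangle$ for at most $t$ *references* $i$ and for all *targets* $j$ in a set $\mathcal T$, where $i,j\ge2$.

Let $M$ be the least power of two with $M\ge10^8\delta^{-2}$, and let $\kappa=\lceil\log_2(10^5M)\rceil$. The parameters $t$ and $r=2^L$ are powers of two with $t\sqrt M\le r\le M$. For $0\le l\le L$, put
$$\lambda_l=\min\{1,t2^{-l}\},\qquad a_l=\max\{tM^2/r^2,\ M\lambda_l\},\qquad b_l=\min\{M,\ r^2/(t2^l)\}.$$
The integers $a_l,b_l$ satisfy
$$M\lambda_l\le a_l,b_l\le M,\qquad 2^la_lb_l\ge M^2,\qquad 2^la_l\le tM^2/r,\qquad t2^lb_l\le r^2.\tag{1}$$

Some samples are set aside as *landmarks*. For $1\le l\le L$, let $\mathcal H_{i,l}$ be spanned by the features of the first $2\kappa2^l$ landmarks of $Y_1$ and, if $2^l>t$, of the first $2\kappa2^l/t$ landmarks of $Y_i$. Set $\mathcal H_{i,0}=\{0\}$ and $\mathcal H_{i,L+1}=\mathcal H$. Let $\Pi_{i,l}$ be the projection onto $\mathcal H_{i,l+1}\ominus\mathcal H_{i,l}$.

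Let $X_{j,l}$ be an average of $a_l$ differences $\phi(y)-\phi(y')$, with $y$ from $Y_j$ and $y'$ from $Y_1$. Let $Z_{i,l}$ be an average of $b_l$ such differences for $Y_i$. Define
$$T_{ij}=\sum_{l=0}^L\langle\Pi_{i,l}X_{j,l},Z_{i,l}\rangle .$$
All sample positions entering one $T_{ij}$ are distinct. Samples of $Y_1$ that play the same role are shared among different $i$ and $j$.

**Proposition 1.** A run uses $O(\kappa M)$ samples per sequence and $O\big(\kappa^2(r^2+|\mathcal T|tM^2/r)\big)$ evaluations, all chosen in advance. Moreover:

(a) If $\Delta_j=0$, or if $t=1$ and $j=i$, then $|T_{ij}-\Delta_i\Delta_j|\le\max\{\Delta_i,\delta\}^2/10$ with probability at least $1-10^{-4}$.

(b) If $\Delta_i=\Delta_j=\Delta$, then $|T_{ij}|\ge\Delta^2/4$ with probability at least $1/200$.

*Proof.* See Appendix A. ∎

In case (b) the variance may be large, because each reference supplies few landmarks. We show that a large variance also moves $T_{ij}$ away from zero. This is what allows $t$ references to share the landmarks of $Y_1$.

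### 3.2 Adaptive Test

Each run below is repeated $\lceil C\log n\rceil$ times on fresh samples.

*Step 1.* Choose $u=\min\{n-1,\lceil(2n/s)\log n\rceil\}$ distinct candidates uniformly from $\{2,\dots,n\}$. For each candidate $i$, let $\hat D_i$ be the median of $T_{ii}$ over runs with $t=1$, $\mathcal T=\{i\}$ and $r=\Theta(M^{2/3})$. All candidates use the same samples of $Y_1$. Select a candidate $i^*$ with $\hat D_{i^*}>\delta^2/2$.

*Step 2.* Perform runs with reference $i^*$, all targets, $t=1$ and $r=\Theta(\min\{M,(nM^2)^{1/3}\})$. Declare $\Delta_j>0$ if $|T_{i^*j}|\ge\hat D_{i^*}/5$ in at least a fraction $1/400$ of the runs.

**Theorem 1.** If $m\ge C\delta^{-2}\log(1/\delta)\log n$, this test has $P_e\le1/n$ and cost at most $CF_{\rm ad}\log^4(n/\delta)$.

*Proof.* At least $s$ indices have $\Delta_i>0$, so the candidates miss all of them with probability at most $n^{-2}$.

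Apply Hoeffding's inequality to the repetitions of each event in Proposition 1. Outside an event of probability $n^{-2}$, all medians satisfy the bound in (a). Then $\Delta_{i^*}=\Delta$, and $\hat D_{i^*}/5$ lies strictly between $\Delta^2/10$ and $\Delta^2/4$. Since $10^{-4}<1/400<1/200$, all decisions in Step 2 are correct outside a further event of probability $n^{-2}$.

The cost is $O\big(\kappa^2\log n\,(uM^{4/3}+(nM^2)^{2/3}+nM)\big)$. ∎

**Remark 1.** Knowledge of $s$ is unnecessary. One may examine candidates in random order until one is selected. With probability at least $1-1/n$, the test is then correct and stops within the same budget.

### 3.3 Nonadaptive Test

**Theorem 2.** Under the same condition on $m$, there is a nonadaptive test with $P_e\le1/n$ and cost at most $CF_{\rm na}\log^4(n/\delta)$.

*Proof.* We use the cheaper of two designs.

The first computes $\hat D_i$ for every $i\ge2$ and compares it with $\delta^2/2$. It costs $O(\kappa^2nM^{4/3}\log n)$.

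For the second, let $t$ be the least power of two with $t\ge u$, and suppose $t^2\le\min\{n,M\}$. Let $r$ be the least power of two with $r\ge\min\{M,(ntM^2)^{1/3}\}$. Then $t\sqrt M\le r\le M$. Perform Step 1, and perform the runs of Step 2 with these parameters and all candidates as references. Afterwards, select $i^*$ and decide as before.

The error analysis is unchanged, with a union bound over the references. The cost is
$$O\big(\kappa^2\log n\,((ntM^2)^{2/3}+ntM)\big).$$
If $t^2>\min\{n,M\}$, the first design already meets this bound. ∎

## 4 Necessary Condition and Optimality

Number the sample positions $1,\dots,N$, and put $h=\lceil\log_2N\rceil+1$. A set $E$ of queried pairs is a graph, possibly with loops. Let $\deg x$ be the number of its pairs that contain $x$. Given a vertex set $H$ and a pair $e$ that meets it, put $\deg_He=\min_{x\in e\cap H}\deg x$.

We use a form of the Chiba–Nishizeki inequality [17]. If at most $w$ pairs of $E$ meet $H$, then
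$$\sum_{e\in E,\ e\subseteq H}\deg_He\le5w^{3/2}.\tag{2}$$
Indeed, pairs with an endpoint of degree at most $\sqrt w$ contribute at most $w^{3/2}$. At most $2\sqrt w$ vertices of $H$ have larger degree, so the other pairs contribute at most $2\sqrt w\sum_{x\in H}\deg x\le4w^{3/2}$.

### 4.1 Adaptive Tests

We hide the anomaly under Gaussian noise at many scales. For $w>0$ and $0\le l<h$, let $d_l=\lceil C_1h^5\max\{\sqrt w,2^l\}\rceil$. Let $B_l$ be independent $N\times d_l$ standard Gaussian matrices, and put
$$G_w=\sum_{l=0}^{h-1}\frac{B_lB_l^\top}{hd_l}.$$
The *transcript* of an algorithm is its list of queries and answers.

**Proposition 2.** There are absolute constants $C_1,c_1$ with the following property. Let $G_0,S$ be fixed symmetric matrices, where $|S_e|\le\theta$ and $S$ vanishes on pairs that do not meet $H$. Consider a deterministic algorithm that queries matrix entries adaptively. Suppose that on every input at most $w$ pairs of its query set $E$ meet $H$, and
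$$\Gamma(E):=\sum_{e\in E,\ S_e\ne0}(\sqrt w+\deg_He)\ \le\ \Gamma_0:=c_1\theta^{-2}h^{-7}.$$
Then its transcripts on $G_0+G_w$ and on $G_0+G_w+S$ are within total variation distance $1/20$.

*Proof.* See Appendix B. ∎

Queries that do not meet $H$ are unrestricted. This lets us bound the work spent on a few sequences regardless of what is learned from the others.

**Theorem 3.** We have $Q_{\rm ad}\ge cF_{\rm ad}/\log^5(n/\delta)$. This holds even if validity is required only for $k(x,y)=e^{-\|x-y\|^2/2}$ and Gaussian $p,q$ with equal covariances.

*Proof.* See Appendix C. ∎

### 4.2 Nonadaptive Tests

The term $(n^2/s)\delta^{-2}$ requires a second construction, in which the anomaly changes a few kernel values by a large amount.

For each $0\le l<h$, give every vertex $2h$ labels, each uniform on a set of size $2^{l+2}$. Let $X_e$ count how many of these $2h^2$ labels agree at the two ends of $e$. Give each vertex of $H$ one further label, uniform on a set of size $d_*$. All labels are independent. Let $\xi_e=1$ if $e\subseteq H$ and its two further labels agree, and let $\xi_e=0$ otherwise.

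**Proposition 3.** If $E$ is a fixed loopless graph in which at most $w$ pairs meet $H$, then
$$\mathrm{TV}\big((X_e+\xi_e)_{e\in E},\,(X_e)_{e\in E}\big)\le Ch^{3/2}w^{3/4}/d_* .$$

*Proof.* See Appendix D. ∎

**Theorem 4.** We have $Q_{\rm na}\ge cF_{\rm na}/\log^5(n/\delta)$, even if validity is required only for the Gaussian kernel.

*Proof.* See Appendix E. ∎

**Theorem 5 (Optimality).** For all $n,s,\delta$ as in Section 2, $Q_{\rm ad}=\widetilde\Theta(F_{\rm ad})$ and $Q_{\rm na}=\widetilde\Theta(F_{\rm na})$. Furthermore,
$$\max_s\frac{Q_{\rm na}}{Q_{\rm ad}}=\widetilde\Theta\big(\min\{n^{1/3},\delta^{-2/3}\}\big).$$

*Proof.* The first statement combines Theorems 1–4. For the second, $F_{\rm na}\le n\delta^{-8/3}$ and $F_{\rm ad}\ge n^{2/3}\delta^{-8/3}+n\delta^{-2}$. Both inequalities are tight up to constants when $s=\Theta(\sqrt n)$. ∎

## 5 Conclusion

We have determined, up to logarithmic factors, how many kernel evaluations are needed in the model of [1]. Reductions that fix the comparisons in advance, such as Remark 1 of [1], can reach $F_{\rm na}$ and no further. Choosing one reference sequence from the data reaches $F_{\rm ad}$, and additional adaptivity saves at most logarithmic factors. The exact powers of the logarithms remain open.

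# Appendix

## A Proof of Proposition 1

Bounds of the following kind are standard for Nyström approximation [13]. We give a short proof using a residual recursion like that of [18].

**Lemma 1.** Let $\Sigma=\mathbb E\,\phi(y)\otimes\phi(y)$, and let $\rho$ be a positive integer. Let $\Pi$ project onto the span of $2\kappa\rho$ independent copies of $\phi(y)$. Then $\|(I-\Pi)\Sigma(I-\Pi)\|\le1/\rho$ except with probability at most $\rho2^{-\kappa}$.

*Proof.* Add the landmarks one at a time and follow $A=\Sigma^{1/2}(I-\Pi)\Sigma^{1/2}$, which has the norm in question. One step gives $0\preceq A'\preceq A-v\otimes v$, where $v=\Sigma^{1/2}(I-\Pi)\phi(y)$ and $\mathbb E\,v\otimes v=A^2$.

For an integer $j\ge1$, Jensen's inequality in an eigenbasis of $A'$ gives
$$\operatorname{tr}(A')^j\le\operatorname{tr}(A^{j-1}A')\le\operatorname{tr}A^j-\langle v,A^{j-1}v\rangle .$$
Let $f_j(g)$ be the mean of $\operatorname{tr}A^j$ after $g$ steps. Then $f_j(g)-f_j(g+1)\ge f_{j+1}(g)\ge0$. Summing over $2\rho$ steps gives $f_{j+1}(g+2\rho)\le f_j(g)/(2\rho)$. Since $f_1(0)\le1$, we obtain $f_{\kappa+1}(2\kappa\rho)\le(2\rho)^{-\kappa}$. Markov's inequality completes the proof. ∎

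**Cost.** The inner product of two projected features is determined by their kernel values with the landmarks and by the landmark Gram matrix. Over all references, level $l$ has at most $4\kappa2^l$ landmarks. Their Gram matrix therefore costs $O(\kappa^2r^2)$ in total.

Evaluating the samples of level $l$ against the landmarks costs $O(\kappa2^l(|\mathcal T|a_l+tb_l))$. Level $L$ also needs the unprojected inner products, which cost $O(|\mathcal T|ta_Lb_L)=O(|\mathcal T|ra_L)$. The stated cost and sample size now follow from (1).

**Decomposition.** Fix $i,j$ as in (a) or (b). Apply Lemma 1 at each level to the landmarks of $Y_1$ and of $Y_i$. The total failure probability is at most $4r2^{-\kappa}\le4\cdot10^{-5}$. Condition on landmarks for which no failure occurs.

Write $\Pi_{i,l}X_{j,l}=\alpha_l+U_l$ and $\Pi_{i,l}Z_{i,l}=\beta_l+W_l$, where the $U_l,W_l$ are centered and independent. Let $A_l$ and $A_l'$ be the covariances of one projected summand of $X_{j,l}$ and of $Z_{i,l}$. Then
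$$\|A_l\|,\|A_l'\|\le2\lambda_l,\qquad\sum_l\operatorname{tr}A_l'\le2,\qquad\sum_l\|\alpha_l\|^2\le\Delta_i^2,\qquad \sum_l\|\beta_l\|^2=\Delta_i^2 .$$
We have $T_{ij}=\Delta_i\Delta_j+T'+T''$, with uncorrelated centered terms
$$T'=\sum_l\big(\langle U_l,\beta_l\rangle+\langle\alpha_l,W_l\rangle\big),\qquad T''=\sum_l\langle U_l,W_l\rangle .$$
By (1), $\operatorname{Var}T'\le4\Delta_i^2/M$. Also $v:=\operatorname{Var}T''=\sum_lv_l$, where $v_l=\operatorname{tr}(A_lA_l')/(a_lb_l)$.

**Part (a).** Here $\|A_l\|\le2\cdot2^{-l}$, so $v\le4/M^2$ by (1). Chebyshev's inequality proves the claim.

**Part (b).** Here $A_l=A_l'$. An average $\bar\zeta$ of $a$ i.i.d. centered Hilbert space vectors satisfies
$$\mathbb E\|\bar\zeta\|^4\le3(\mathbb E\|\zeta\|^2/a)^2+\mathbb E\|\zeta\|^4/a^3.\tag{3}$$
Independent centered summands $\zeta,\zeta'$ at level $l$ have norm at most 4. Thus $\langle\zeta,A_l\zeta\rangle\le32\lambda_l$ and $\langle\zeta,\zeta'\rangle^2\le256$, and both quantities have mean $\operatorname{tr}A_l^2$.

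Apply (3) conditionally on $W_l$, and then to $A_l^{1/2}W_l$ and $\langle\zeta,W_l\rangle$. This gives
$$\mathbb E\langle U_l,W_l\rangle^4\le9v_l^2+v_l\Big(\frac{96\lambda_l}{a_lb_l^2}+\frac{96\lambda_l}{a_l^2b_l}+\frac{256}{a_l^2b_l^2}\Big)\le9v_l^2+\frac{448v_l}{M^2},$$
where we used (1) and its consequence $a_lb_l\ge M$. Hence $\mathbb E(T'')^4\le12v^2+448v/M^2$, and
$$\mathbb E(\Delta^2+T'')^4\le8\Delta^8+8\,\mathbb E(T'')^4\le96(\Delta^4+v)^2 .$$
The mean of $(\Delta^2+T'')^2$ is $\Delta^4+v$. By the Paley–Zygmund inequality, $|\Delta^2+T''|\ge\Delta^2/2$ with probability at least $9/(16\cdot96)>1/171$. Finally, $\mathbb P(|T'|>\Delta^2/4)<10^{-6}$. Subtracting the failure probabilities proves (b). ∎

## B Proof of Proposition 2

In this appendix, $|\cdot|$ is the Euclidean, Frobenius or Hilbert–Schmidt norm, and $\|\cdot\|$ is the operator norm. We write $\gamma$ for the standard Gaussian density.

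We first treat a fixed graph $E$. Let $\Lambda$ be a set of vertices of degree at most $D\le d$, and let $I_\Lambda$ be the coordinate projection onto $\Lambda$. Let $\mathcal S$ be the space of symmetric matrices supported on the pairs of $E$ that meet $\Lambda$, and let $\pi$ be the orthogonal projection onto $\mathcal S$. Let $\Omega$ be the open set of $N\times d$ matrices $B$ such that $|B^\top u|>\frac12\sqrt d\,|u|$ for every nonzero $u$ with at most $D$ nonzero entries.

**Lemma 2.** There is a continuous map $R:\Omega\to\mathcal S$ with the following property. For every $P\in\mathcal S$ with $|P|\le d/40$, there is a smooth injective map $\Phi$ on $\Omega$ that changes only rows in $\Lambda$ and satisfies
$$\pi(\Phi(B)\Phi(B)^\top)=\pi(BB^\top)+2P.\tag{4}$$
With $\rho=\|I_\Lambda R(B)I_\Lambda\|$, the ratio $\mathcal L=\gamma(\Phi(B))\,|\det\Phi'(B)|/\gamma(B)$ satisfies
$$\log\mathcal L\ge-\langle R(B),P\rangle-700(1+\rho)|P|^2/d.\tag{5}$$

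*Proof.* Let $\mathcal V$ be the space of $N\times d$ matrices whose rows outside $\Lambda$ vanish. For any $N\times d$ matrix $A$, define $J_A:\mathcal V\to\mathcal S$ by $J_AW=\pi(WA^\top)$. Put $J=J_B$. Its adjoint is $J^*U=I_\Lambda UB$.

Applying the definition of $\Omega$ row by row gives $|J^*U|^2\ge d|U|^2/8$ for $U\in\mathcal S$. Hence $J^+=J^*(JJ^*)^{-1}$ has norm at most $3/\sqrt d$.

*Construction.* The map $V\mapsto J^+(P-\frac12\pi(VV^\top))$ preserves the ball $|V|\le6|P|/\sqrt d$. Its Lipschitz constant there is at most $18|P|/d<1/2$. Its fixed point $V$ is smooth in $B$ by the implicit function theorem, and
$$JV=P-\tfrac12\pi(VV^\top),\qquad V=J^*U,\qquad |U|\le3|V|/\sqrt d\le\tfrac12\tag{6}$$
for a unique $U\in\mathcal S$. Set $\Phi(B)=B+V$. Then (4) holds.

*Injectivity.* Suppose $\Phi(B)=\Phi(\tilde B)$, and put $W=\tilde B-B=V-\tilde V$. By (4), $J_BW=-\frac12\pi(WW^\top)=-J_{\tilde B}W$. Therefore
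$$|W|^2=\langle J_BW,U\rangle-\langle J_{\tilde B}W,\tilde U\rangle=-\tfrac12\langle WW^\top,U+\tilde U\rangle\le\tfrac12|W|^2,$$
so $W=0$.

*Jacobian.* Rows outside $\Lambda$ are unchanged, so it suffices to differentiate along $\mathcal V$. Let $\Pi=J^+J$, and define $\mathcal UW=I_\Lambda UW$ on $\mathcal V$.

Differentiating $V=I_\Lambda UB$ gives $(I-\Pi)\Phi'=(I-\Pi)(I+\mathcal U)$. Differentiating (4) and applying $J^+$ gives $(\Pi+J^+J_V)\Phi'=\Pi$. Adding these identities yields
$$(I+K_2)\Phi'=I+K_1,\qquad K_1=(I-\Pi)\mathcal U,\qquad K_2=J^+J_V .$$
By (6), both $K_i$ have operator norm at most $1/2$, and $|K_1|^2\le d|U|^2\le9|V|^2$. Summing over the standard orthonormal basis of $\mathcal S$ gives $|J_V|^2\le D|V|^2$, so $|K_2|^2\le9|V|^2$.

For $\|K\|\le1/2$, the power series of the logarithm gives $|\log\det(I+K)-\operatorname{tr}K|\le|K|^2$. Consequently,
$$\log\mathcal L\ge-\big(\langle B,V\rangle-\operatorname{tr}K_1+\operatorname{tr}K_2\big)-19|V|^2 .$$
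For fixed $B$, the bracket is a linear function of $V\in\operatorname{range}J^*$. It therefore equals $\langle R,JV\rangle$ for some $R=R(B)\in\mathcal S$ that does not depend on $P$. By (6),
$$-\langle R,JV\rangle\ge-\langle R,P\rangle-\rho|V|^2/2.$$
Since $|V|^2\le36|P|^2/d$, (5) follows. ∎

We now prove the proposition. By absorbing $G_0+S/2$ into the algorithm, it suffices to compare the inputs $G_w\pm S/2$. For a fixed symmetric matrix $S'$, let $\mathbb P_{S'}$ be the law of the transcript on $G_w+S'$.

Run the algorithm on $G_w$, and let $E$ be its query set. Put
$$\Lambda_l=\{x\in H:2^{l-1}<\deg x\le2^l\},\qquad\text{so that}\quad 2^l|\Lambda_l|\le4w .$$
We apply Lemma 2 to $B_l$ with $\Lambda=\Lambda_l$, $D=2^l$ and $d=d_l$, and give its objects the subscript $l$.

Let $\mathcal G$ be the event that $B_l\in\Omega_l$ for all $l$. A $D\times d$ standard Gaussian matrix has least singular value at most $\sqrt d-\sqrt D-x$ with probability at most $e^{-x^2/2}$ [19]. A union bound over sets of rows gives, for large $C_1$,
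$$\mathbb P(\mathcal G^c)\le\sum_lN^{2^l}e^{-d_l/32}\le10^{-4}.$$

**Step 1: change of variables under adaptive queries.** Fix $S'$ and a set $\mathcal A$ of transcripts. Suppose that for each query set $E$ occurring in $\mathcal A$ we have chosen $P_l\in\mathcal S_l$ with
$$|P_l|\le d_l/40,\qquad \sum_l\frac{2P_l}{hd_l}=-S'\ \text{ on }E.$$
Let $\Phi_E$ be the product of the maps of Lemma 2, and let $\mathcal L$ be the product of their ratios. We claim that
$$\mathbb E[\mathcal L\,1_{\mathcal G}1_{\mathcal A}]\le\mathbb P_{S'}(\mathcal A).\tag{7}$$

Indeed, if $B=(B_l)_l$ produces the query set $E$, then $G_w(\Phi_EB)+S'$ agrees with $G_w(B)$ on $E$. These two inputs produce the same transcript. The images of the sets $\mathcal G\cap\mathcal A\cap\{\text{query set }E\}$ under the maps $\Phi_E$ are therefore disjoint, and all lie in the event on the right of (7). Changing variables on each set and summing over $E$ proves (7).

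**Step 2: bounding $\rho_l$.** Fix $l$ and vectors $\alpha,\beta\in\{0,\pm1\}^N$ with support sizes $a\ge b\ge1$. Put
$$z=\frac{d_l}{1400h^2},\qquad\tau=\frac{z}{\sqrt{b\min\{a,2^l\}}}.$$
Let $\mathcal A$ be the event that both supports lie in $\Lambda_l$. On this event take $P_l=-\tau\pi_l(\alpha\beta^\top)$, and take zero at the other levels. Then $|P_l|\le z$, and $P_l$ is the restriction to $E$ of a fixed symmetric matrix.

By (7) and Markov's inequality, the event $\mathcal G\cap\mathcal A\cap\{\log\mathcal L>Cah\}$ has probability at most $e^{-Cah}$. There are at most $(2N+1)^{2a}$ pairs $(\alpha,\beta)$ for each $a$. For a large absolute $C$, none of these events occurs, for any $l$, except with probability $10^{-4}$.

Suppose that $\mathcal G$ holds and none of them occurs. We have $\tau\sqrt{ab}=z\max\{1,\sqrt{a2^{-l}}\}$ and $a2^l\le4w$. Hence (5) gives
$$\frac{\alpha^\top R_l\beta}{|\alpha||\beta|}\le\frac{2Ch\sqrt w}{z}+\frac{700(1+\rho_l)z}{d_l}\le\frac1{2h^2}+\frac{1+\rho_l}{2h^2}\tag{8}$$
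for all sign vectors supported in $\Lambda_l$, provided $C_1\ge5600C$.

Sign vectors control the operator norm up to logarithms, as in [20]. Sort the entries of a unit vector supported in $\Lambda_l$ by magnitude, and group the ranks $[2^j,2^{j+1})$ for $0\le j<h$. Block $j$ has at most $2^j$ entries, each of magnitude at most $2^{-j/2}$. It is thus a convex combination of scaled sign vectors of norm at most one.

It follows that $\rho_l$ is at most $h^2$ times the bound in (8). That is, $\rho_l\le1+\rho_l/2$, so $\rho_l\le2$.

**Step 3: opposite shifts.** Assign each $e\in E$ with $S_e\ne0$ to the level $l$ for which $2^{l-1}<\deg_He\le2^l$. Let $S_l$ be the part of $S$ assigned to level $l$, and take $P_l=\mp hd_lS_l/4$. These choices correspond to $S'=\pm S/2$, and
$$\sum_l|P_l|^2/d_l\le C_1h^7\theta^2\,\Gamma(E)\le C_1c_1 .$$
For small $c_1$, this also ensures $|P_l|\le d_l/40$.

Let $\mathcal L_\pm$ be the two ratios. The linear terms in (5) cancel in their product. Thus $\sqrt{\mathcal L_+\mathcal L_-}\ge e^{-2100C_1c_1}$ on a subevent of $\mathcal G$ of probability at least $1-2\cdot10^{-4}$. By (7) and the Cauchy–Schwarz inequality, every $\mathcal A$ satisfies
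$$\sqrt{\mathbb P_{S/2}(\mathcal A)\,\mathbb P_{-S/2}(\mathcal A)}+\sqrt{\mathbb P_{S/2}(\mathcal A^c)\,\mathbb P_{-S/2}(\mathcal A^c)}\ge0.999$$
when $c_1$ is small. Hence $|\mathbb P_{S/2}(\mathcal A)-\mathbb P_{-S/2}(\mathcal A)|\le\sqrt{1-0.999^2}<1/20$. ∎

## C Proof of Theorem 3

Consider a valid test of cost $Q$. We may assume $Q\le n\delta^{-3}$, since otherwise there is nothing to prove. The test touches at most $2Q$ samples. After renumbering the samples of each sequence in order of first use, we may take $m=\lceil2n\delta^{-3}\rceil$. Then $N=nm$ and $h=O(\log(n/\delta))$.

**The distributions.** Given $w,w'>0$, let $p$ be the law of a vector made of one zero coordinate and independent blocks $\mathcal N(0,I_{d_l}/(hd_l))$. We use one list of blocks for $w$ and another for $w'$. Let $q$ be $p$ shifted by $\sqrt\theta$ in the zero coordinate, where $\theta=10\delta^2\le1$.

The covariance has trace 2. For the Gaussian kernel, Jensen's inequality gives
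$$\mathrm{MMD}^2[p,q]=2(1-e^{-\theta/2})\,\mathbb E_{y,y'\sim p}\,k(y,y')\ge2e^{-2}(1-e^{-\theta/2})\ge\delta^2 .$$
The Euclidean Gram matrix of the samples is $G_w+G'_{w'}+\theta1_{\mathcal I}1_{\mathcal I}^\top$. Here the first two terms are independent, and $1_{\mathcal I}$ marks the positions in anomalous sequences.

A kernel value is determined by three Gram entries, so the test becomes an algorithm with at most $Q'=3Q$ entry queries. Proposition 2 applies to either noise term after conditioning on the other term and on the test's randomness. In this appendix we take $w'=w$.

**The comparison.** In each case below, $\mathcal I$ is random. We compare with a baseline model under which the test outputs $\mathcal I$ with probability at most $1/3$.

Stop the test just before any query that would violate the hypotheses of Proposition 2, and count a stopped run as a success. If stopping has probability at most $1/10$ under the baseline, then the true success probability is at most $1/3+1/10+1/20<2/3$. This contradicts validity.

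**First term.** Let $\mathcal I$ be a uniform $s$-set, and let the baseline have no anomalous sequence. Let $H$ be the set of positions in $\mathcal I$, and take $S=\theta1_{\mathcal I}1_{\mathcal I}^\top$ and $w=20sQ'/n$.

Under the baseline, the expected number of queries that meet $H$ is at most $2sQ'/n=w/10$. If at most $w$ do so, then $\Gamma\le6w^{3/2}$ by (2). Validity therefore forces $6w^{3/2}>\Gamma_0$, which gives
$$Q\ge c\,(n/s)\,\Gamma_0^{2/3}.$$

**Second term.** Choose a uniform $(s-1)$-set $\mathcal I_0$ and a uniform $j\notin\mathcal I_0$, and put $\mathcal I=\mathcal I_0\cup\{j\}$. The baseline has anomalous set $\mathcal I_0$. Given $\mathcal I_0$, its transcript is independent of $j$, which has $n-s+1\ge\max\{3,n/2\}$ possible values.

The matrix $S=\theta(1_{\mathcal I}1_{\mathcal I}^\top-1_{\mathcal I_0}1_{\mathcal I_0}^\top)$ is supported on pairs that meet $Y_j$. A fixed pair meets $Y_j$ with probability at most $4/n$.

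Take $H=\{1,\dots,N\}$ and $w=Q'$. By (2), $\mathbb E\Gamma\le24(Q')^{3/2}/n$ under the baseline. Validity forces this bound to exceed $\Gamma_0/10$, so
$$Q\ge c\,(n\Gamma_0)^{2/3}.$$

**Third term.** Use the same baseline and the same $S$. Let $H$ be the set of positions of $Y_j$, and let $w=40Q'/n$. With probability at least $9/10$, at most $w$ queries meet $H$, and then $\Gamma\le2w^2$. Validity forces $2w^2>\Gamma_0$, so
$$Q\ge c\,n\,\Gamma_0^{1/2}.\tag{9}$$

Since $\Gamma_0=\Theta(\delta^{-4}h^{-7})$, the three bounds prove the theorem. ∎

## D Proof of Proposition 3

Let $F$ be the set of edges inside $H$. Order $H$ by decreasing degree, and call the later endpoint of an edge its *tail*.

**Step 1: replacing $\xi$ by Poisson variables.** Let $u_y$ be the number of edges of $F$ with tail $y$. By (2), $\sum_yu_y^2\le5w^{3/2}$.

Reveal the further labels in the chosen order. Among the $u_y$ earlier neighbors of $y$, let $u_y'$ count those whose label is not repeated in that group. Then $\mathbb E(u_y-u_y')\le u_y^2/d_*$.

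Given the past, the restriction of $\xi$ to these $u_y$ edges is zero with probability at least $1-u_y/d_*$. It equals each of $u_y'$ unit vectors with probability $1/d_*$. Its total variation distance from independent Poisson variables of mean $1/d_*$ is therefore at most $(u_y-u_y')/d_*+u_y^2/d_*^2$.

By successive coupling, $(\xi_e)_{e\in F}$ is within distance $10w^{3/2}/d_*^2$ of a vector $\tilde\xi$ of such Poisson variables.

Let $F_l$ be the set of edges in $F$ whose tail has degree in $(2^{l-1},2^l]$. Adding $\tilde\xi$ amounts to adding, for each $l$, a Poisson number of independent uniform edges $e_l\in F_l$. The triangle inequality and data processing give
$$\mathrm{TV}(X+\tilde\xi,X)\le\sum_l\frac{|F_l|}{d_*}\,\mathrm{TV}(X+1_{e_l},X).\tag{10}$$

**Step 2: adding one edge.** Fix $l$, put $d=2^{l+2}$, and consider the $2h$ labelings at this level. Neighbors below are neighbors in $E$. Call a label *free* at $y$ if no neighbor of $y$ carries it.

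Call a labeling *usable* for an edge $e=\{x,y\}$ with tail $y$ if the label of $y$ is free and no other neighbor of $y$ shares the label of $x$. This has probability at least $1/2$. In a usable labeling, giving $y$ the label of $x$ increases $X_e$ by one and changes no other count on $E$.

Choose $e$ uniformly in $F_l$, and make this change in the first usable labeling, if there is one. The resulting counts equal $X+1_e$ except with probability at most $4^{-h}$. The resulting labels have density
$$1+\frac1{|F_l|}\sum_{\nu=1}^{2h}\ \sum_{e\in F^{(\nu)}}(g_{e,\nu}-v_{e,\nu})\tag{11}$$
with respect to the uniform law, where:

- $F^{(\nu)}$ is the set of edges of $F_l$ for which no labeling before the $\nu$-th is usable;
- $v_{e,\nu}$ indicates that the $\nu$-th labeling is usable for $e$;
- $g_{e,\nu}$ counts preimages under the change. It is the number of free labels at $y$ if $x$ is the only neighbor with the label of $y$, and it is zero otherwise.

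Fix $\nu$ and condition on the earlier labelings, which determine $F^{(\nu)}$. Grouping by tails writes the inner sum in (11) as $\sum_y\psi_y$, where
$$\psi_y=f_y\,1\{\text{the label of }y\text{ is in }U_y\}-|U_y|\,1\{\text{the label of }y\text{ is free}\}.$$
Here $f_y$ is the number of free labels at $y$. The set $U_y$ consists of the labels carried by exactly one neighbor $x$ of $y$, where $\{x,y\}$ is an edge of $F^{(\nu)}$ with tail $y$.

Let $\mathbb E_y$ average over the label of $y$, and put $D_y=I-\mathbb E_y$. Then $\mathbb E_y\psi_y=0$ and $\mathbb E_y\psi_y^2\le d|U_y|$. Thus $\sum_y\mathbb E\psi_y^2\le d|F_l|$.

The operators $D_y$ are commuting orthogonal projections, so distinct tails $y,z$ satisfy
$$\mathbb E[\psi_y\psi_z]=\mathbb E[(D_z\psi_y)(D_y\psi_z)].$$
This vanishes unless $y$ and $z$ are adjacent, in which case $\{y,z\}\in F_l$.

Resampling the label of $z$ changes $\psi_y$ by at most 2, unless its old or new label equals that of $y$. The exception has probability at most $2/d$, and the change is then at most $2d$. Hence $\mathbb E(D_z\psi_y)^2\le4+8d\le9d$, and
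$$\mathbb E\Big(\sum_y\psi_y\Big)^2\le19d|F_l|.$$
Together with (11), this gives
$$|F_l|\,\mathrm{TV}(X+1_{e_l},X)\le|F_l|4^{-h}+Ch\sqrt{2^l|F_l|}.$$

**Step 3: summing the levels.** By (2), $\sum_l2^l|F_l|\le10w^{3/2}$. Also $|F|4^{-h}\le w^{3/4}$, because $|F|\le\min\{w,N^2\}$. By the Cauchy–Schwarz inequality, (10) is at most $Ch^{3/2}w^{3/4}/d_*$.

The error from Step 1 is absorbed if $w^{3/4}\le d_*$. Otherwise the proposition is trivial. ∎

## E Proof of Theorem 4

The reduction to $h=O(\log(n/\delta))$ in Appendix C preserves nonadaptivity. Choose $\mathcal I_0$, $j$ and the baseline as for the second term there.

The query graph is now independent of both $\mathcal I_0$ and $j$. Call a pair *crossing* if it joins $Y_j$ to a sequence in $\mathcal I_0$. A fixed pair is crossing with probability at most $2s/n^2$.

**Gaussian distributions.** Use the distributions of Appendix C with $w=Q'$ and $w'=40Q'/n$. Split $S$ into its crossing part and its part inside $Y_j$, and add the two parts one after the other.

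For the crossing part, apply Proposition 2 to $G_w$ with $H=\{1,\dots,N\}$. By (2), $\mathbb E\Gamma\le12s(Q')^{3/2}/n^2$.

For the inner part, apply it to $G'_{w'}$ with $H$ the set of positions of $Y_j$. With probability at least $9/10$, at most $w'$ queries meet $H$, and then $\Gamma\le6(w')^{3/2}$.

Suppose that $12s(Q')^{3/2}/n^2\le\Gamma_0/10$ and $6(w')^{3/2}\le\Gamma_0$. Then the success probability is at most $1/3+2/10+2/20<2/3$. Validity therefore gives
$$Q\ge c\,h^{-14/3}\min\{n,\ (n^2/s)^{2/3}\}\,\delta^{-8/3}.\tag{12}$$

**Label distributions.** We next prove
$$Q\ge c\,h^{-14/3}\min\{n\delta^{-8/3},\ (n^2/s)\delta^{-2}\}.\tag{13}$$
Put $g=2h^2+1$ and $d_*=\lfloor1/(eg\delta^2)\rfloor$. If $d_*=0$, then $\delta^{-2}=O(h^2)$, and (13) follows from (9). Assume $d_*\ge1$.

A sample carries the $2h^2$ labels of Section 4.2 and one further label. Under $q$, the further label is uniform on a set of size $d_*$. Under $p$, it is uniform on a disjoint set of size $100N^2$. Represent the sample by concatenating the indicator vectors of its $g$ labels and dividing by $\sqrt g$.

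These are unit vectors, so the Gaussian kernel equals $e^{-1}e^{\langle x,y\rangle}$. A query reveals only the number of agreeing labels, and loops reveal nothing. Since $e^{\langle x,y\rangle}-\langle x,y\rangle$ is a positive semidefinite kernel,
$$\mathrm{MMD}^2[p,q]\ge e^{-1}\|\mathbb E_px-\mathbb E_qx\|^2\ge\frac1{egd_*}\ge\delta^2 .$$

Couple the true model and the baseline so that only the further labels of $Y_j$ differ. In the baseline, these labels cause no agreement except with probability at most $1/200$. In the true model, they cause no agreement on a queried crossing pair except with probability at most $2sQ/(n^2d_*)$. Outside these events, the two vectors of counts differ exactly by the vector $\xi$ of Proposition 3, with $H$ the set of positions of $Y_j$.

With probability at least $9/10$, at most $w=40Q/n$ queries meet $H$. Condition on the further labels outside $Y_j$ and apply Proposition 3. The success probability is then at most
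$$\frac13+\frac1{10}+\frac1{200}+\frac{2sQ}{n^2d_*}+\frac{Ch^{3/2}(Q/n)^{3/4}}{d_*}.$$
This must be at least $2/3$. Since $d_*=\Theta(\delta^{-2}h^{-2})$, (13) follows.

The larger of the bounds (12) and (13) is at least $ch^{-14/3}F_{\rm na}$, which proves the theorem. ∎
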